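\documentclass[12pt]{amsart}
\usepackage{amssymb,enumerate}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\numberwithin{table}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\Gr}{\operatorname{Gr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Sq}{\operatorname{Sq}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title{The Smallest Sphere That Holds Subspaces of All Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the least dimension of a sphere into which the linear subspaces of $\R^m$, of all dimensions together, can be embedded. For every $m\ge 2$ it is $m(m-1)/2+1$. This is $m-2$ less than the dimension of the sphere of projection matrices used by St.~Thomas, Lin, Lim, and Mukherjee to model mixtures of subspaces. The main step is a new embedding theorem: for $1\le d\le m/2$ the Grassmannian of $d$-planes in $\R^m$ embeds smoothly in dimension $2d(m-d)-d+1$, which is $d-1$ below Whitney's bound. This dimension is optimal, even for continuous injections, whenever $d$ or $m-d$ is divisible by a power of two that is at least $m-2d$. The embeddings are not explicit and are not required to preserve distances. We also show that the least dimension of an injective linear image of the set of all projection matrices is $\lfloor m^2/2\rfloor$.
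\end{abstract}
\maketitle

\section{Introduction}

Statistical models whose parameter is a subspace of unknown dimension have a disconnected parameter space, with one Grassmann manifold for each dimension. St.~Thomas, Lin, Lim, and Mukherjee \cite{SLLM} proposed to handle such models by placing all of these manifolds in a single sphere, on which one can specify a prior and run a Markov chain. They used the embedding of Conway, Hardin, and Sloane \cite{CHS}, which sends a subspace of $\R^m$ to its projection matrix and lands in a sphere of dimension $(m-1)(m+2)/2$. One of their arguments for this choice is that the dimension is low. In this paper we find out exactly how much lower it can be made.

The question belongs to the classical embedding problem for manifolds. The Grassmannian $\Gr(d,m)$ has dimension $n=d(m-d)$, so it embeds in $\R^{2n}$ by Whitney's theorem \cite{Whitney44}. Under further hypotheses, general theorems lower this to $2n-1$ or $2n-2$; see \cite[Theorem 2.3]{Skopenkov}. The general embedding conjecture, also discussed there, would save only $O(\log n)$ dimensions. More is known about immersions. Lam \cite{Lam} immersed real Grassmannians in dimension $m(m-1)/2$, and Hiller and Stong \cite{HS} showed with Stiefel--Whitney classes that this cannot be improved in the balanced case. Oproiu \cite{Oproiu} gave lower bounds for $d=2,3$. Immersions in dimension $2n-c$, with $c\le 7$, were obtained by obstruction theory for $d=3$ and $d=5$ under congruence conditions on $m$ \cite{PP,PPR}.

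The closest recent work is that of Lim and Ye \cite{LY}. They proved that for $m\ge17$ the projection matrix model of a Grassmannian has the least dimension among embeddings that are equivariant under the rotation group. Without equivariance, the results above place the embedding dimension of $\Gr(\lfloor m/2\rfloor,m)$ between $m(m-1)/2+1$ and about $m^2/2$. We are not aware of earlier work that closes this gap, which grows linearly with $m$.

We show that the lower end is the truth. More generally, we embed $\Gr(d,m)$ in $\R^{2n-d+1}$ for all $1\le d\le m/2$ (Theorem~\ref{upper}). The cases $d\le 2$ are classical. The bound is attained whenever $d$ or $m-d$ is divisible by a power of two that is at least $m-2d$ (Theorem~\ref{lower}). For example, the embedding dimension of $\Gr(d,2d)$ is $2d^2-d+1$, and that of $\Gr(d,d+2^s)$ is $(2^{s+1}-1)d+1$ for all $d\le 2^s$. It follows that the smallest sphere holding all subspaces of $\R^m$ has dimension $m(m-1)/2+1$ (Theorem~\ref{sphere}). The new contribution is the embedding theorem, and with it the exact values. The matching lower bound is a Stiefel--Whitney class argument of the kind in \cite{HS,Oproiu}; we claim no novelty for it and include a proof to keep the paper self-contained.

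Our starting point is to compare two projections by their commutator $PQ-QP$ instead of their difference. The commutator is skew-symmetric of rank at most $2d$, and such matrices form a cone of dimension only $2n-d$. Its defect is that it vanishes on commuting pairs. We add two correction terms and one more coordinate, and arrange that at every surviving zero $Q$ can be rotated towards $P$ in a continuous way. Zeros of this kind can be removed, and a theorem of Haefliger \cite{Haefliger} then produces the embedding. The removal of zeros is an elementary instance of a principle familiar from the bordism approach to embeddings \cite{Dax}.

The remaining sections are arranged as follows. Section~\ref{spec} fixes notation and treats embeddings that preserve distances or are linear. Section~\ref{construction} proves the embedding theorem and Section~\ref{bound} the lower bound. Section~\ref{results} applies both to subspaces of different dimensions. A discussion ends the paper.

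\section{Problem specification}\label{spec}

\subsection{Notation}
We identify a subspace $\mathbf U\subseteq\R^m$ with its orthogonal projection matrix. Thus $\Gr(d,m)$ is the set of projections of rank $d$, and we put
\[
\mathcal G(m)=\bigcup_{d=0}^m\Gr(d,m),\qquad \mathcal G_{\le d}(m)=\bigcup_{e=0}^d\Gr(e,m).
\]
The operator norm is $\norm{\cdot}$, the Frobenius norm is $\norm{\cdot}_F$, and the projective, or chordal, distance is $d_p(P,Q)=\norm{P-Q}_F/\sqrt2$. The number $1$ counts as a power of two.

Let $\Lambda$ be the space of skew-symmetric $m\times m$ matrices and let $\Lambda_d$ be the cone of those of rank at most $2d$. For $0\le d\le m/2$, choosing a range and then a skew form on it gives
\begin{equation}\label{Ddef}
\dim\Lambda_d=D(d,m):=2d(m-d)-d=\binom m2-\binom{m-2d}2 .
\end{equation}
When $1\le d\le m/2$ are fixed we write $M=\Gr(d,m)$, $n=d(m-d)$ and $D=D(d,m)=2n-d$.

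Dimensions of semialgebraic sets are counted with the following standard consequences of Hardt's triviality theorem \cite[\S2.8, \S9.3]{BCR}. A semialgebraic map does not raise dimension. The dimension of its source is at most that of its image plus the largest dimension of a fiber. If a semialgebraic set of dimension at most $N+c$ maps semialgebraically to $\R^N$, then almost every fiber has dimension at most $c$. Negative dimension means empty.

\begin{lemma}\label{gp}
Let $V$ be a finite-dimensional real vector space, $v\colon\mathcal L\to V\setminus\{0\}$ a semialgebraic map, and $(C_x)_{x\in\mathcal L}$ a semialgebraic family of subsets of $\R^q$ of dimension at most $c$. For almost every linear map $\tau\colon V\to\R^q$,
\[
\dim\{x\in\mathcal L:\tau v(x)\in C_x\}\le\dim\mathcal L+c-q .
\]
\end{lemma}

\begin{proof}
For fixed $x$ the map $\tau\mapsto\tau v(x)$ is a linear surjection, so the condition on $\tau$ has codimension at least $q-c$. Now project the set of pairs $(x,\tau)$ satisfying the condition to the space of maps $\tau$.
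\end{proof}

\subsection{Pairs of subspaces}
Let $F=\{(P,Q)\in M\times M:P\ne Q\}$. A map on $F$ is \emph{odd} if it changes sign when $P$ and $Q$ are exchanged, and \emph{even} if it is unchanged. The quotient $\bar F$ of $F$ by the exchange is a smooth manifold of dimension $2n$. We will use the following theorem; see also \cite[Theorem 5.4]{Skopenkov}.

\begin{theorem}[Haefliger \cite{Haefliger}]\label{haef}
Let $M$ be a closed smooth $n$-manifold and let $2q\ge3(n+1)$. If there is a continuous odd map from the space of ordered pairs of distinct points of $M$ to $\R^q\setminus\{0\}$, then $M$ embeds smoothly in $\R^q$.
\end{theorem}

For a pair $(P,Q)$ we always write $X=P-Q$ and $Y=P+Q-I$. Direct multiplication gives the well-known identities (see \cite{ASS})
\begin{equation}\label{XY}
X^2+Y^2=I,\qquad XY=-YX=[P,Q]:=PQ-QP .
\end{equation}
In particular $X^2$ commutes with $P$ and $Q$, and $\norm X\le 1$. The spectrum of $X$ is symmetric about zero: $Y$ exchanges the eigenspaces for $\pm\lambda$ when $|\lambda|<1$, and $\tr X=0$ accounts for $\pm1$. Let
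\[
K=\{(P,Q)\in F:\norm{P-Q}=1\}
\]
be the compact set of pairs having a principal angle equal to $\pi/2$.

\begin{lemma}\label{retract}
The identity of $F$ is homotopic to a map $F\to K$, through maps that commute with the exchange.
\end{lemma}

\begin{proof}
Leave $K$ fixed. If $0<\norm X<1$ and $t\in[0,1]$, put $c=\norm X^{-t}$ and
\[
X'=cX,\qquad Y'=Y(I-X^2)^{-1/2}(I-c^2X^2)^{1/2}.
\]
These symmetric matrices anticommute and $X'^2+Y'^2=I$. Hence $(I+Y'\pm X')/2$ are distinct projections, of rank $d$ by continuity in $t$. They form the pair $(P,Q)$ at $t=0$ and a pair in $K$ at $t=1$. The homotopy is continuous along $K$ because $\norm{X'-X}\le1-\norm X$ and $\norm{Y'-Y}\le(1-\norm X^2)^{1/2}$.
\end{proof}

\subsection{The spherical embedding and its linear images}
Every projection satisfies $\norm{P-I/2}_F^2=m/4$. Hence $\mathcal G(m)$ lies on a sphere of dimension $(m-1)(m+2)/2$ in the space of symmetric matrices. This is the embedding of \cite{CHS} used in \cite{SLLM}. We first record how far it can be reduced while keeping its metric or its linear structure.

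\begin{proposition}\label{linear}
Let $m\ge2$.
\begin{enumerate}[\upshape (i)]
\item If $f\colon\mathcal G(m)\to\R^q$ satisfies $\norm{f(P)-f(Q)}=d_p(P,Q)$ for all $P,Q$, then $q\ge m(m+1)/2$.
\item The least $q$ for which some linear map from the symmetric matrices to $\R^q$ is injective on $\mathcal G(m)$ is $\lfloor m^2/2\rfloor$.
\end{enumerate}
\end{proposition}

\begin{proof}
The projections affinely span the symmetric matrices, and a similarity between subsets of Euclidean spaces preserves the dimension of the affine span. This proves (i).

For (ii) let $d=\lfloor m/2\rfloor$, so that $2n=\lfloor m^2/2\rfloor$. Let $\mathcal C$ be the cone of symmetric matrices with symmetric spectrum. An element of $\mathcal C$ of norm at most one is an orthogonal sum of $d$ blocks $\operatorname{diag}(\lambda,-\lambda)$ with $0\le\lambda\le1$, and one zero if $m$ is odd. Each block is a difference of two rank one projections in a plane. So every such element is $P-Q$ with $P,Q\in\Gr(d,m)$, and $\dim\mathcal C\le2n$.

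If $q<2n$, the kernel of a linear map to $\R^q$ has dimension greater than $m(m+1)/2-2n=\lceil m/2\rceil$. Write $\lambda_1\ge\dots\ge\lambda_m$ for the eigenvalues. The map $X\mapsto(\lambda_i+\lambda_{m+1-i})_{i\le\lceil m/2\rceil}$ changes sign with $X$. By the Borsuk--Ulam theorem it vanishes somewhere on the unit sphere of the kernel. The kernel therefore contains a nonzero difference $P-Q$.

If $q=2n$, Lemma~\ref{gp} applied to the unit sphere of $\mathcal C$ shows that almost every linear map separates projections of equal rank. Choose such a map whose first coordinate is very close to the trace. It also separates projections of different ranks.
\end{proof}

\section{Construction of the embedding}\label{construction}

This section proves our main result.

\begin{theorem}\label{upper}
For all $1\le d\le m/2$ the Grassmannian $\Gr(d,m)$ embeds smoothly in $\R^{2d(m-d)-d+1}$.
\end{theorem}

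In view of Theorem~\ref{haef}, the task is to construct an odd map $F\to\R^{D+1}$ with no zeros. We first identify a kind of zero set that can be removed, and then construct a map whose zero set is of that kind.

\subsection{Removing zeros}
Let $\bar K$ be the image of $K$ in $\bar F$ and let $N$ be the open set $\bar F\setminus\bar K$. Call a subset of $\bar F$ \emph{compressible} if its inclusion is homotopic in $\bar F$ to a map into $N$.

A compact compressible set $Z$ has a compressible open neighborhood. Indeed, the homotopy on $Z\times[0,1]$ and the identity on $\bar F\times\{0\}$ define a map on a closed subset of $\bar F\times[0,1]$. It extends to a neighborhood of that subset because $\bar F$ is an absolute neighborhood retract. By compactness the extension is defined on $U\times[0,1]$ for an open set $U\supseteq Z$, and after shrinking $U$ it takes $U\times\{1\}$ into $N$.

\begin{lemma}\label{remove}
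Suppose that the zeros of a continuous odd map $s\colon F\to\R^{D+1}$ form a compact compressible subset of $\bar F$. Then there is a continuous odd map $F\to\R^{D+1}\setminus\{0\}$.
\end{lemma}

\begin{proof}
Odd maps are sections of a vector bundle $\xi$ of rank $D+1$ over $\bar F$. Choose a relatively compact compressible open neighborhood $U$ of the zeros. Approximate $s$ by a smooth section $s'$ that is transverse to zero and does not vanish outside $U$. Its zero set $\Sigma$ is a compressible closed submanifold of dimension $2n-D-1=d-1$.

We have $\dim\bar F=2n\ge2\dim\Sigma+2$. By Whitney's general position theorems \cite{Whitney36}, the inclusion of $\Sigma$ is therefore homotopic to an embedding into $N$, and these two homotopic embeddings are isotopic. The isotopy extension theorem gives a diffeomorphism $h$ of $\bar F$, isotopic to the identity, with $h(\Sigma)\subseteq N$.

Let $r\colon\bar F\to\bar K$ come from Lemma~\ref{retract}. The map $g=h^{-1}\circ r$ is homotopic to the identity and its image misses $\Sigma$. So $s'\circ g$ is a nowhere vanishing section of $g^*\xi\cong\xi$.
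\end{proof}

\subsection{The commutator and its corrections}
By \eqref{Ddef} and Lemma~\ref{gp}, applied to the unit sphere of $\Lambda_d$, there is a linear map $\pi\colon\Lambda\to\R^D$ that does not vanish on $\Lambda_d\setminus\{0\}$. Fix one and regard $\R^D$ as a subspace of $\R^{D+1}$. Since $\Lambda_d$ is a closed cone, there is $c_0>0$ with
\begin{equation}\label{proper}
\norm{\pi\omega}\ge c_0\norm\omega_F\qquad(\omega\in\Lambda_d).
\end{equation}
We have $[P,Q]\in\Lambda_d$. Thus the odd map $\pi[P,Q]$ vanishes exactly on the disjoint compact sets
\[
Z_j=\{(P,Q)\in F:[P,Q]=0,\ \rank X=2j\},\qquad j=1,\dots,d .
\]

Whenever $1/2$ is not an eigenvalue of $X^2$, let $E=E(P,Q)$ be the spectral projection of $X^2$ for the eigenvalues greater than $1/2$. It is continuous and even, and it commutes with $P$ and $Q$. Let $O_j$ be the set of such pairs for which $\rank E=2j$ and $\rank PE=\rank QE=j$. The sets $O_1,\dots,O_d$ are open, disjoint and invariant under the exchange. We have $Z_j\subseteq O_j$, and $E=X^2$ on $Z_j$.

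For $E\in\Gr(2j,m)$, with range $\mathbf E$, define the cones
\[
\Lambda(E)=\{\omega\in\Lambda:\omega E=E\omega,\ \rank (I-E)\omega\le2(d-j)\}\subseteq\Lambda_d,
\qquad C_E=\pi\Lambda(E).
\]
Both are invariant under multiplication by real numbers. Put $b=b_j=2j(m-2j)=\dim\Gr(2j,m)$. By \eqref{Ddef},
\begin{equation}\label{dimC}
\dim C_E\le\binom{2j}2+D(d-j,m-2j)=D-b .
\end{equation}
By \eqref{proper} the set $\{(E,y):y\in C_E\}$ is closed.

For each $j$ choose a matrix $\Omega\in\Lambda$, whose dependence on $j$ we suppress, and a continuous odd map $\sigma_j\colon O_j\to\R^{D+1}$. Write $\Omega_E=E\Omega E$ and define the compact set
\begin{equation}\label{Zstar}
Z_j^*=\{(P,Q)\in Z_j:X\Omega_E=-\Omega_EX,\ \sigma_j(P,Q)\in C_E\}.
\end{equation}

\begin{lemma}\label{localize}
Every open neighborhood of $Z_1^*\cup\dots\cup Z_d^*$ contains the zero set of some continuous odd map $F\to\R^{D+1}$ whose zero set is compact.
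\end{lemma}

\begin{proof}
Let $\chi\colon F\to[0,1]$ be continuous and even, equal to $1$ on $\bigcup Z_j$, and with compact support in $\bigcup O_j$. For $\rho>0$ define, on $O_j$,
\[
G=[P,Q]+\chi\cdot(X\Omega_E+\Omega_EX),\qquad s_\rho=\pi G+\rho\chi\,\sigma_j ,
\]
and put $s_\rho=\pi[P,Q]$ outside $\bigcup O_j$. Then $s_\rho$ is continuous and odd. We need two properties of $G$ on $O_j$.

First, $G\in\Lambda(E)$. The matrix $X\Omega_E+\Omega_EX$ is skew and supported on $\mathbf E$. The commutator commutes with $E$, and $(I-E)[P,Q]$ is the commutator of the two projections $P(I-E)$ and $Q(I-E)$, each of rank $d-j$.

Second, the two summands of $G$ are orthogonal. By \eqref{XY} the commutator anticommutes with $X$, so
\[
\tr\bigl([P,Q](X\Omega_E+\Omega_EX)\bigr)=\tr\bigl(([P,Q]X+X[P,Q])\,\Omega_E\bigr)=0 .
\]
Thus $G=0$ forces $[P,Q]=0$, hence $\chi=1$, hence $X\Omega_E=-\Omega_EX$.

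Where $\chi=0$ we have $s_\rho=\pi[P,Q]\ne0$. So the zeros of $s_\rho$ form a closed subset of the compact support of $\chi$. At a zero in $O_j$ we have
\[
\sigma_j=-\frac{\pi G}{\rho\chi}\in C_E,\qquad \norm G_F\le\frac{\rho\chi\norm{\sigma_j}}{c_0}.
\]
Consequently any limit point in $O_j$ of zeros of $s_\rho$, as $\rho\to0$, satisfies $\sigma_j\in C_E$ and $G=0$, and so lies in $Z_j^*$. By compactness $s_\rho$ has the required property for small $\rho$.
\end{proof}

\subsection{Choosing the corrections}
Fix $j$. We will take $\sigma_j=\tau(XW(E))$, where $\tau$ is a generic linear map and $W(E)$ is a weight matrix. The weight is designed so that, when $X$ anticommutes with $\Omega_E$, the direction of $XW(E)$ depends essentially on $E$ and on just one further parameter. That parameter is the angle of the reflection $X$ in the leading invariant plane of $\Omega_E$. The following definitions make this precise, including at points where there is no single leading plane.

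Let $e_1,\dots,e_m$ be the standard basis and let $\Sph$ be the Frobenius unit sphere in $\R^{m\times m}$. For $E\in\Gr(2j,m)$ put $S_E=-\Omega_E^2$, a positive semidefinite matrix supported on $\mathbf E$, and proceed as follows.
\begin{enumerate}[\upshape (i)]
\item Let $i(E)$ be the first index $i$ with $Ee_i\ne0$, and set $u(E)=Ee_{i(E)}$.
\item Let $\lambda(E)$ be the largest eigenvalue of $S_E|_{\mathbf E}$ whose eigenspace is not orthogonal to $u(E)$.
\item Let $\mathbf T(E)\subseteq\mathbf E$ be the sum of the eigenspaces of $S_E|_{\mathbf E}$ with eigenvalue at least $\lambda(E)$.
\item Let $U(E)$ be the linear space of $m\times m$ matrices whose columns before column $i(E)$ lie in $\mathbf E$, whose column $i(E)$ lies in $\mathbf T(E)$, and whose later columns are zero.
\end{enumerate}
Set
\[
\mathcal L=\{(E,A)\in\Gr(2j,m)\times\Sph:A\in U(E)\},
\]
and let $\mathcal L_0\subseteq\mathcal L$ be the part where $\Omega_E|_{\mathbf E}$ is singular. These sets are semialgebraic, also jointly in $\Omega$.

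\begin{lemma}\label{count}
For almost every $\Omega\in\Lambda$ we have $\dim\mathcal L\le b+1$ and $\dim\mathcal L_0\le b$.
\end{lemma}

\begin{proof}
First fix $E$, and hence $u=u(E)$. We count the pairs $(\omega,v)$, where $\omega$ is a skew operator on $\mathbf E$ in the role of $\Omega_E$ and $v$ is a vector in the resulting space $\mathbf T(E)$. Split $\mathbf E=\mathbf T'\oplus\mathbf T''\oplus\mathbf T'''$ according as the eigenvalues of $-\omega^2$ are greater than, equal to, or less than $\lambda=\lambda(E)$. All three dimensions are even. Fix $\dim\mathbf T'=2a$ and $\dim\mathbf T''=2\mu$, where $\mu\ge1$.

The operator $\omega$ is determined by this splitting and its three restrictions. An arbitrary orthogonal splitting together with three arbitrary skew operators has $\binom{2j}2$ parameters. Here the following constraints hold.
\begin{enumerate}[\upshape (a)]
\item The subspace $\mathbf T'$ is orthogonal to $u$. This removes $2a$ parameters.
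\item If $\lambda>0$, then $\omega|_{\mathbf T''}$ is a positive multiple of an orthogonal complex structure. It has $\mu(\mu-1)+1$ parameters instead of $\mu(2\mu-1)$, which removes $\mu^2-1$.
\item If $\lambda>0$ and $\omega$ is singular, then the Pfaffian of $\omega|_{\mathbf T'''}$ vanishes. This removes one more parameter.
\item If $\lambda=0$, then $\omega|_{\mathbf T''}=0$. This removes $\mu(2\mu-1)\ge\mu^2$ parameters.
\end{enumerate}
The vector $v$ adds $2a+2\mu$ parameters. So the pairs $(\omega,v)$ form a set of dimension at most
\[
\binom{2j}2-2a-(\mu^2-1)+2a+2\mu=\binom{2j}2+2-(\mu-1)^2\le\binom{2j}2+2,
\]
and those with $\omega$ singular form a set of dimension at most $\binom{2j}2+1$. The map $\Omega\mapsto\Omega_E$ is a linear surjection onto the skew operators on $\mathbf E$. For the pairs $(\Omega,v)$ these bounds therefore become $\dim\Lambda+2$ and $\dim\Lambda+1$.

Now let $E$ vary. The projections with $i(E)=i$ lie in a copy of $\Gr(2j,m-i+1)$, of dimension $b-2j(i-1)$. The first $i-1$ columns of $A$ add $2j(i-1)$ parameters, and the normalization $\norm A_F=1$ removes one. Hence the triples $(\Omega,E,A)$ with $(E,A)\in\mathcal L$ form a set of dimension at most $\dim\Lambda+b+1$. For $\mathcal L_0$ the bound is $\dim\Lambda+b$. Projecting to $\Lambda$ proves the lemma.
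\end{proof}

Fix such an $\Omega$. Consider the compact set
\[
\mathcal A=\{(E,X):E\in\Gr(2j,m),\ X=X^{\mathsf T},\ X^2=E,\ X\Omega_E=-\Omega_EX\}
\]
and, for $\nu,\delta>0$, the weight
\[
W_{\nu,\delta}(E)=\exp(\nu S_E)\,E\,\operatorname{diag}(\delta,\delta^2,\dots,\delta^m).
\]
For $(E,X)\in\mathcal A$ the matrix $X$ commutes with $S_E$ and acts isometrically on $\mathbf E$. In particular $XW_{\nu,\delta}(E)\ne0$. Write $A_{\nu,\delta}(E,X)\in\Sph$ for its normalization.

\begin{lemma}\label{limit}
Let $\mathcal N$ be an open subset of $\Gr(2j,m)\times\Sph$ containing $\mathcal L$. There are $\nu,\delta>0$ such that $(E,A_{\nu,\delta}(E,X))\in\mathcal N$ for all $(E,X)\in\mathcal A$.
\end{lemma}

\begin{proof}
Suppose not. Fix a positive integer $\nu$, take counterexamples along a sequence $\delta\to0$, and pass to a convergent subsequence. We obtain $(E_\nu,X_\nu)\in\mathcal A$ and $A_\nu\in\Sph$ with $(E_\nu,A_\nu)\notin\mathcal N$. Put $i=i(E_\nu)$. Along the subsequence, column $i$ of $XW_{\nu,\delta}(E)$ is $\delta^i$ times a vector that tends to
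\[
v_\nu=X_\nu\exp(\nu S_{E_\nu})E_\nu e_i\ne0,
\]
and the later columns are $O(\delta^{i+1})$. So all columns of $A_\nu$ lie in $\mathbf E_\nu$, column $i$ is a multiple of $v_\nu$ (possibly zero), and the later columns vanish.

Now let $\nu\to\infty$ along a subsequence on which $i$ is constant and $(E_\nu,A_\nu)\to(E,A)$. Then $(E,A)\notin\mathcal N$ and $i(E)\ge i$. The columns of $A$ lie in $\mathbf E$ and vanish after column $i$. We obtain a contradiction by showing that $A\in U(E)$. This is immediate if $i(E)>i$. It is also immediate if $i(E)=i$ and $\lambda(E)=0$, since then $\mathbf T(E)=\mathbf E$.

Let $i(E)=i$ and $\lambda=\lambda(E)>0$. Choose $0<\eta<\lambda/3$ such that $S_E$ has no eigenvalue in $[\lambda-3\eta,\lambda)$. For large $\nu$ the matrix $S_{E_\nu}$ has no eigenvalue in $[\lambda-2\eta,\lambda-\eta]$. Its spectral projection $\Pi_\nu$ for the eigenvalues greater than $\lambda-\eta$ converges to the projection $\Pi$ onto $\mathbf T(E)$. Moreover $\Pi_\nu E_\nu e_i\to\Pi u(E)\ne0$. Since $X_\nu$ commutes with $\Pi_\nu$ and is isometric on $\mathbf E_\nu$, there is $c>0$ such that for large $\nu$
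\[
\norm{\Pi_\nu v_\nu}\ge c\,e^{\nu(\lambda-\eta)},\qquad\norm{(I-\Pi_\nu)v_\nu}\le e^{\nu(\lambda-2\eta)}.
\]
It follows that column $i$ of $A$ lies in $\mathbf T(E)$. Hence $A\in U(E)$.
\end{proof}

\begin{lemma}\label{compress}
For each $j$ one can choose $\Omega$ and $\sigma_j$ so that the image of $Z_j^*$ in $\bar F$ is compressible.
\end{lemma}

\begin{proof}
Take $\Omega$ as in Lemma~\ref{count}. By Lemma~\ref{gp} and \eqref{dimC} there is a linear map $\tau\colon\R^{m\times m}\to\R^{D+1}$ such that
\[
\Gamma=\{(E,A)\in\mathcal L:\tau A\in C_E\}
\]
has dimension at most $(b+1)+(D-b)-(D+1)=0$, and such that $\Gamma\cap\mathcal L_0$ has dimension at most $-1$. So $\Gamma$ is finite and $\Omega_E|_{\mathbf E}$ is invertible at each of its points.

The set $\Gamma$ is a union of pairs $(E,\pm A)$. Pick one point from each pair and let $\mathcal V^+$ be an open neighborhood of the chosen points in $\Gr(2j,m)\times\Sph$. Let $\mathcal V^-$ be its image under $(E,A)\mapsto(E,-A)$. Take $\mathcal V^+$ so small that it is disjoint from $\mathcal V^-$ and that $\Omega_E|_{\mathbf E}$ is invertible throughout it. The open set
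\[
\mathcal N=\mathcal V^+\cup\mathcal V^-\cup\{(E,A):\tau A\notin C_E\}
\]
contains $\mathcal L$. Choose $\nu,\delta$ by Lemma~\ref{limit} and define the odd map
\[
\sigma_j(P,Q)=\tau\bigl(XW_{\nu,\delta}(E)\bigr),\qquad(P,Q)\in O_j .
\]

If $(P,Q)\in Z_j^*$, then $(E,X)\in\mathcal A$ and $\tau A_{\nu,\delta}(E,X)\in C_E$. Hence $(E,A_{\nu,\delta}(E,X))$ lies in exactly one of $\mathcal V^+$ and $\mathcal V^-$. This splits $Z_j^*$ into two compact sets $Z^+$ and $Z^-$ that are interchanged by the exchange. The image of $Z_j^*$ in $\bar F$ is therefore homeomorphic to $Z^+$, and it suffices to deform $Z^+$ within $F$ into $F\setminus K$.

On $Z^+$ define $J=\Omega_ES_E^{-1/2}$ on $\mathbf E$ and $J=0$ on $\mathbf E^\perp$. This matrix depends continuously on the pair, is skew, and satisfies $J^2=-E$ and $JX=-XJ$. Since $P$ and $Q$ commute,
\[
P=PQ+\tfrac12(E+X),\qquad Q=PQ+\tfrac12(E-X),\qquad PQE=0 .
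\]
Put
\[
Q_\theta=e^{\theta J}Pe^{-\theta J}=PQ+\tfrac12\bigl(E+e^{2\theta J}X\bigr).
\]
Then $Q_{\pi/2}=Q$ and $\norm{P-Q_\theta}=\sin\theta$. As $\theta$ decreases from $\pi/2$ to $\pi/4$, the pairs $(P,Q_\theta)$ give the required deformation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
Make the choices of Lemma~\ref{compress} for every $j$. The images of $Z_1^*,\dots,Z_d^*$ in $\bar F$ are disjoint, compact and compressible, so their union has a compressible open neighborhood. Lemma~\ref{localize} gives an odd map whose zeros form a compact subset of this neighborhood. Lemma~\ref{remove} then gives an odd map $F\to\R^{D+1}\setminus\{0\}$. The inequality $2(D+1)\ge3(n+1)$ is equivalent to $n\ge2d+1$, that is, to $m-d\ge3$. In this range Theorem~\ref{haef} completes the proof.

Three cases remain. The circle $\Gr(1,2)$ embeds in $\R^2$ and the projective plane $\Gr(1,3)$ embeds in $\R^4$. Finally, $\Gr(2,4)\cong(\Sph^2\times\Sph^2)/\pm1$ is the unit sphere bundle of a rank three vector bundle over $\R P^2$. Embed $\R P^2$ in $\R^7$, where its normal bundle has rank five. The Stiefel manifold of $3$-frames in $\R^5$ is simply connected, so any rank three bundle over a surface is isomorphic to a subbundle of any rank five bundle. Thus $\Gr(2,4)$ embeds in a tubular neighborhood of $\R P^2$ in $\R^7$.
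\end{proof}

\section{The matching lower bound}\label{bound}

We now show that Theorem~\ref{upper} cannot be improved under the condition
\begin{equation}\label{cond}
\text{some power of two that is at least $m-2d$ divides $d$ or $m-d$.}
\end{equation}
It holds, for instance, if $d=\lfloor m/2\rfloor$, if $m-d$ is a power of two, or if $d$ is even and $m=2d+2$.

\begin{theorem}\label{lower}
Let $1\le d\le m/2$ satisfy \eqref{cond}. For every continuous map $f\colon\Gr(d,m)\to\R^{2d(m-d)-d}$ there are $P,Q$ with $f(P)=f(Q)$ and $\norm{P-Q}=1$. Consequently the embedding dimension of $\Gr(d,m)$, smooth or topological, is exactly $2d(m-d)-d+1$.
\end{theorem}

Cohomology is taken with coefficients modulo two. We write $w_i$ and $\bar w_i$ for the Stiefel--Whitney classes and the dual classes of the tangent bundle of $M$. The first lemma is the classical obstruction of Wu \cite{Wu}.

\begin{lemma}\label{wu}
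If $q\ge n$ and there is a continuous odd map $F\to\R^q\setminus\{0\}$, then $\bar w_{q-n}=0$.
\end{lemma}

\begin{proof}
Take $k>q$ and form $(M\times M\times\Sph^k)/\mathbb Z_2$, with the exchange acting on $M\times M$ and the antipodal map on $\Sph^k$. Let $L$ be the associated line bundle and $t$ its first Stiefel--Whitney class. Let $\iota$ be the inclusion of the diagonal part $M\times\R P^k$, whose normal bundle is $TM\otimes L$.

The odd map is a nowhere vanishing section of $L^{\oplus q}$ away from the diagonal part. Hence $t^q=\iota_!a$ for some $a\in H^{q-n}(M\times\R P^k)$. Restricting to the diagonal part gives $t^q=a\sum_iw_it^{n-i}$ in $H^*(M)[t]$, and so $a=\sum_i\bar w_it^{q-n-i}$. Now restrict $t^q=\iota_!a$ to a fiber $M\times M$ over a point of $\R P^k$. The class $t$ restricts to zero, so the pushforward of $\bar w_{q-n}$ along the diagonal of $M\times M$ vanishes. That pushforward is injective, because pushforward along a projection to $M$ is a left inverse.
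\end{proof}

Let $c_p\in\mathbb F_2$ be $1$ if $p$ is a power of two and $0$ otherwise. For fixed $r\ge0$ put
\[
H_d=\det(c_{r+i+j-1})_{1\le i,j\le d}\in\mathbb F_2,\qquad H_0=1 .
\]

\begin{lemma}\label{hankel}
Let $R$ be the least power of two with $R\ge r$. If $R$ divides $d$ or $d+r$, then $H_d=1$.
\end{lemma}

\begin{proof}
We use induction on $d$. Let $d\ge1$ and let $p$ be the least power of two with $p\ge d+r$. The hypothesis gives $R\le d+r\le p$, so $R$ divides $p$.

We claim that $p<2d+r$. If $p=R$, then $p=d+r$ and the claim holds. Otherwise $p/2$ is a multiple of $R$ and $p/2<d+r$. By the hypothesis and $r\le R$, no multiple of $R$ lies strictly between $d$ and $d+r$. Hence $p/2\le d$, and adding the two inequalities proves the claim.

Put $d'=p-d-r$. Then $0\le d'<d$, and $R$ divides $d'$ or $d'+r$. All subscripts in $H_d$ are less than $2p$. In a row $i\ge(d+d'+1)/2=(p-r+1)/2$ they also exceed $p/2$. Such a row therefore has exactly one nonzero entry, in column $d+d'+1-i$. By symmetry the same holds for columns. Expanding along these rows and columns removes all indices $d'+1,\dots,d$ and gives $H_d=H_{d'}=1$.
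\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
Suppose that no such pair exists. Then $f(P)-f(Q)$ is an odd map $K\to\R^D\setminus\{0\}$. Lemma~\ref{retract} turns it into an odd map on $F$, and Lemma~\ref{wu} gives $\bar w_{n-d}=0$. We show that this is false.

Wu's formulas \cite[\S11]{MS} state that $w=\Sq v$, where $\langle\Sq y,[M]\rangle=\langle vy,[M]\rangle$ for all $y$. Since $\Sq^{-1}\bar w=v^{-1}$, they imply
\[
\langle\bar w\,y,[M]\rangle=\langle v\Sq^{-1}(\bar w\,y),[M]\rangle=\langle\Sq^{-1}y,[M]\rangle .
\]
Take $y=x_1\cdots x_d$, where the $x_i$ are the Stiefel--Whitney roots of the tautological bundle. Because $\Sq^{-1}x_i=\sum_pc_px_i^p$, we obtain
\[
\langle\bar w_{n-d}\,y,[M]\rangle=\Bigl\langle\prod_{i=1}^d\sum_pc_px_i^p,\,[M]\Bigr\rangle .
\]
In $H^*(M)$ a Schur polynomial in $x_1,\dots,x_d$ vanishes if the first part of its partition exceeds $m-d$. The Schur polynomial of the $d\times(m-d)$ rectangle is the top class. So a symmetric polynomial is evaluated on $[M]$ by multiplying it by $\det(x_i^{d-j})$ and taking the coefficient of $x_1^{m-1}x_2^{m-2}\cdots x_d^{m-d}$. In our case that coefficient is $\det(c_{m-d-i+j})$. After reversing the rows this is $H_d$ with $r=m-2d$. By \eqref{cond} and Lemma~\ref{hankel} it equals $1$, a contradiction.

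The last assertion follows by combining this with Theorem~\ref{upper}.
\end{proof}

\section{Results for subspaces of different dimensions}\label{results}

We return to the question raised by \cite{SLLM}. The second part of the next theorem covers models in which the dimension of a subspace is bounded in advance.

\begin{theorem}\label{sphere}
Let $m\ge2$.
\begin{enumerate}[\upshape (i)]
\item The least dimension of a sphere that admits a continuous injection from $\mathcal G(m)$ is $m(m-1)/2+1$. It is attained by a smooth embedding.
\item For $1\le d\le m/2$, the space $\mathcal G_{\le d}(m)$ embeds smoothly in a sphere of dimension $2d(m-d)-d+1$. If \eqref{cond} holds, it has no continuous injection into a sphere of smaller dimension.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{Ddef}, $D(e,m)$ increases with $e$ for $e\le m/2$. So Theorem~\ref{upper} embeds every $\Gr(e,m)$ with $e\le d$ in $\R^{D+1}$, and we place these in disjoint balls of $\Sph^{D+1}$. Conversely, under a continuous injection $\mathcal G_{\le d}(m)\to\Sph^D$ the image of $\Gr(d,m)$ misses the image of the zero subspace. Stereographic projection from that point contradicts Theorem~\ref{lower} when \eqref{cond} holds. This proves (ii).

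For (i) take $d=\lfloor m/2\rfloor$. Then \eqref{cond} holds and $D=\binom m2$. The remaining components are embedded using $\Gr(e,m)\cong\Gr(m-e,m)$.
\end{proof}

Below the optimal dimension the failure is not a small one. Let $m\ge3$, let $f\colon\mathcal G(m)\to\Sph^{m(m-1)/2}$ be continuous, and let $g$ be any decoding map from the sphere to $\mathcal G(m)$. For $d=\lfloor m/2\rfloor$ we have $n<D$. So $f|_M$ is a uniform limit of smooth maps, each of which misses a point of the sphere. Theorem~\ref{lower} and the compactness of $K$ give $(P,Q)\in K$ with $f(P)=f(Q)$. Since $d_p(P,Q)\ge1$, one of these two subspaces is decoded with projective error at least $1/2$.

Table~\ref{dims} compares the dimensions for the values of $m$ that occur in the mixture of subspaces experiments of \cite{SLLM}. For $m\ge4$ we have $m(m-1)/2+1<\lfloor m^2/2\rfloor$. Hence an embedding of $\mathcal G(m)$ in the Euclidean space of least dimension cannot be linear in the projection matrix.

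\begin{table}[h]
\caption{Dimensions needed to hold all subspaces of $\R^m$.}\label{dims}
\centering
\begin{tabular}{|c|c|c|c|}
\hline
$m$ & Sphere of projections & Best linear image & Smallest sphere\\
 & $(m-1)(m+2)/2$ & $\lfloor m^2/2\rfloor$ & $m(m-1)/2+1$\\
\hline
$3$ & $5$ & $4$ & $4$\\
$13$ & $90$ & $84$ & $79$\\
$18$ & $170$ & $162$ & $154$\\
$30$ & $464$ & $450$ & $436$\\
\hline
\end{tabular}
\end{table}

\section{Discussion}

The sphere used in \cite{SLLM} can be lowered by exactly $m-2$ dimensions. It cannot be lowered at all if projective distances must be reproduced as Euclidean distances. Lengths of curves, on the other hand, cost nothing: by the Nash--Kuiper theorem \cite{Kuiper}, Theorem~\ref{upper} also gives a $C^1$ embedding of $\Gr(d,m)$ in $\R^{2d(m-d)-d+1}$ that is isometric for its Riemannian metric.

The map $\pi$ also yields immersions. For a tangent vector $V$ at $P$ we have $[P,V]\in\Lambda_d$ and $[P,[P,V]]=V$, so $V\mapsto\pi[P,V]$ is injective on every tangent space. When $m-d\ge2$, Hirsch's theorem \cite{Hirsch} then immerses $\Gr(d,m)$ in $\R^{2d(m-d)-d}$. This is optimal under \eqref{cond}, since $\bar w_{n-d}\ne0$. For $d=\lfloor m/2\rfloor$ it is Lam's immersion, and Theorem~\ref{upper} says that one more dimension suffices for an embedding.

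Two questions remain open here. We have not determined the embedding dimension of an individual Grassmannian when \eqref{cond} fails; for $d=1$ this is the embedding problem for real projective spaces. Also, our embeddings come from Haefliger's theorem, which gives neither a formula nor a bound on the distortion of the projective distance. Both would be needed before they could replace projection matrices in a sampler, and it would be interesting to know whether the optimal dimension can be reached with distortion bounded independently of $m$.

\end{document}
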